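# Fuzzy ART Commitment Properties Under Slow Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—*With fast learning, Fuzzy ART never commits more nodes than there are patterns in its input list. This paper examines what replaces that bound when every node, committed or not, learns at a rate $0<\beta<1$. Let $\alpha$ be the choice parameter, $\rho$ the vigilance, and $M$ the dimension of the data. Repeated presentations of a finite list commit finitely many nodes if $\rho>\alpha/(\alpha+M)$. For a given list, $\beta$, and $\rho$, they also do so for all but countably many $\alpha$. The number of nodes can, however, be exponential: for any fixed $\alpha$, $\beta$, and $0<\rho<1$, cyclic presentations of $O(n)$ analog patterns of dimension $O(n)$ can commit $2^n$ nodes. For binary patterns presented in an arbitrary sequence there is an exact threshold. If $(1-\beta)\alpha\le\rho/(1-\rho)$, every sequence commits finitely many nodes. Otherwise, in every sufficiently large dimension, some sequence commits infinitely many.*

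**Keywords**—Neural network, Clustering, Adaptive resonance theory, Fuzzy ART, Slow learning, Category proliferation.

## 1. INTRODUCTION

The Fuzzy ART network of Carpenter, Grossberg, and Rosen (1991) clusters binary or analog data, and it can be trained with fast or slow learning. Huang, Georgiopoulos, and Heileman (1995) established many of its basic properties. Some of these, such as the distinctness of the templates, hold at every learning rate. Their Theorem 4.1, that a list of $P$ patterns commits at most $P$ nodes, assumes fast learning. How many nodes does a finite set of patterns commit when learning is slow?

A slowly learning node does not absorb the pattern that commits it. Other patterns may pull the node away, and the first pattern may then commit another node. The weights always converge, because they never increase, but this does not limit the number of nodes. The stability criterion of Moore (1989) also requires that only finitely many clusters be formed (see Brito da Silva, Elnabarawy, & Wunsch, 2019).

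Later analyses of Fuzzy ART treat the order of search (Georgiopoulos, Fernlund, Bebis, & Heileman, 1996), the training time for very large $\alpha$ (Georgiopoulos, Dagher, Heileman, & Bebis, 1999), and the competition between committed and uncommitted nodes (Anagnostopoulos & Georgiopoulos, 2002). We know of no earlier answer to the question above.

The results fall into three groups: template properties (Section 3), the number of nodes under repeated presentations of a list (Section 4), and the number of nodes under arbitrary presentations (Section 5). The last group shows that the quantity $\rho/(1-\rho)$, which appears in the one-presentation theorem of Huang et al. (1995, Theorem 6.1), also determines when binary patterns can commit infinitely many nodes.

## 2. PRELIMINARIES—NOTATION

An input pattern is $\mathbf I=(\mathbf a,\mathbf 1-\mathbf a)$ with $\mathbf a\in[0,1]^M$. Each node has a *template* $\mathbf W\in[0,1]^{2M}$, equal to $\mathbf 1$ while the node is uncommitted. An uncommitted node is always available. The operations $\wedge$ (minimum), $\vee$ (maximum), and $(\cdot)^+$ (positive part) act componentwise, as do inequalities between vectors. The *size* $|\cdot|$ of a vector is the sum of its components.

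The parameters satisfy $\alpha>0$, $0\le\rho\le1$, and $0<\beta<1$. We put $\gamma=1-\beta$. Define the *match*, *deficit*, and *score* of $\mathbf I$ at $\mathbf W$ by

$$m(\mathbf I,\mathbf W)=|\mathbf I\wedge\mathbf W|,\qquad d(\mathbf I,\mathbf W)=|(\mathbf W-\mathbf I)^+|,\qquad \phi(\mathbf I,\mathbf W)=\frac{m}{\alpha+d}. \tag{1}$$

Thus $m+d=|\mathbf W|$. The usual choice function $T=m/(\alpha+|\mathbf W|)$ satisfies $\phi=T/(1-T)$, so $\phi$ and $T$ rank the nodes identically. An uncommitted node has score

$$\phi_0=M/(\alpha+M)<1.$$

A pattern is *coded* by a node of highest score among those that pass the vigilance test $m\ge\rho M$. Ties may be broken in any way. The template of that node becomes

$$\gamma\mathbf W+\beta(\mathbf I\wedge\mathbf W). \tag{2}$$

Throughout, *slow learning* means that eqn (2) applies to uncommitted as well as committed nodes. We use four facts.

- **(F1)** Coding $\mathbf I$ leaves $\mathbf I\wedge\mathbf W$ unchanged and multiplies the deficit of $\mathbf I$ by $\gamma$.
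- **(F2)** The match, deficit, size, and updated template (2) are nondecreasing functions of $\mathbf W$. The updated template is at most $\mathbf W$.
- **(F3)** At any time, the committed nodes have distinct templates.
- **(F4)** A committed node has size at least $\rho M$ and greater than $\omega=\alpha M/(\alpha+M)=\alpha\phi_0$.

Fact (F3) and the second bound in (F4) are Theorem 3.1 and Proposition 3.1 of Huang et al. (1995). The rest is immediate from the definitions.

Suppose instead that commitment is fast, as in fast learning and fast-commit slow-recode learning. A pattern that commits a node then has deficit zero there forever. By (F4), that node always passes vigilance for the pattern and has score above $\phi_0$. Hence each pattern commits at most one node, and the proliferation found below is due to slow commitment.

## 3. TEMPLATE PROPERTIES

In this section a finite set of $P$ analog or binary patterns is fixed. A template is *reachable* if it is obtained from $\mathbf 1$ by applying eqn (2) along some finite word in these patterns, whether or not the network would make those choices. Reachability does not depend on $\alpha$ or $\rho$. Lemma 3.1 shows that reachable matches and sizes cannot accumulate from below. Proposition 3.1 concludes that a node that has coded a pattern often enough remains available to it forever.

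**LEMMA 3.1.** *For every real $\xi$ there is $\delta>0$ such that $(\xi-\delta,\xi)$ contains no size of a reachable template and no match of one of the patterns at a reachable template.*

*Proof.* Otherwise there are reachable templates $\mathbf W^1,\mathbf W^2,\dots$ along which one of these $P+1$ functions increases strictly. Higman's (1952) lemma states that in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. By (F2), inserting patterns into a word cannot increase any component of the resulting template. Hence $\mathbf W^l\le\mathbf W^k$ for some $k<l$. This contradicts the monotonicity of the function. ■

Call the parameters *regular* for the given patterns if, for some $\delta>0$, no reachable size is both at least $\rho M$ and in $(\omega,\omega+\delta)$.

**PROPOSITION 3.1.** *In a Fuzzy ART architecture with slow learning and a finite set of patterns, the following hold.*

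(*a*) *The parameters are regular if $\rho>\alpha/(\alpha+M)$. For any fixed $\beta$ and $\rho$, they are regular for all but countably many $\alpha$.*

(*b*) *If the parameters are regular, there is an integer $B$ such that a pattern coded $B$ times by one node never again commits a node.*

*Proof.* (a) The first condition says that $\rho M>\omega$, which implies regularity. By Lemma 3.1, every point in the closure of the set of reachable sizes is the right endpoint of an open interval that misses this closure. These intervals are disjoint, so the closure is countable. Regularity can fail only if $\omega$ lies in the closure, and $\omega$ is strictly increasing in $\alpha$.

(b) Take $\delta$ small enough both for regularity and for Lemma 3.1 with $\xi=\rho M$. Choose $B\ge1$ with $\gamma^BM\le\delta/2$. Once a node has coded $\mathbf I$ a total of $B$ times, (F1) and (F2) give $d\le\delta/2$ at all later times. By (F4), $m\ge\rho M-\delta/2$, and therefore $m\ge\rho M$. The size is at least $\omega+\delta$, and $\omega<\alpha$, so

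$$\phi\ge\frac{\omega+\delta/2}{\alpha+\delta/2}>\frac\omega\alpha=\phi_0 .$$

Thus $\mathbf I$ is not coded by an uncommitted node. ■

## 4. NUMBER OF NODES: REPEATED PRESENTATIONS

In *repeated* presentations of a list, the order may change from one list presentation to the next. In *cyclic* presentations it is fixed. Theorem 4.1 states that the number of nodes is finite for regular parameters. Theorem 4.2, which is preceded by two lemmas, states that it can be exponential in the length of the list.

**THEOREM 4.1.** *In a Fuzzy ART architecture with slow learning and regular parameters, repeated presentations of a finite list commit finitely many nodes. The same holds for any sequence drawn from the list in which every pattern has positive lower asymptotic frequency.*

*Proof.* Let $N_t$ be the number of committed nodes after $t$ pattern presentations, and fix $h\ge1$. There are at most $(P+1)^h$ words of length at most $h$. By (F3), at most that many committed nodes have coded $h$ or fewer inputs. At most $t/h$ nodes have coded more. Hence

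$$N_t\le(P+1)^h+t/h .$$

As $h$ is arbitrary, $N_t/t\to0$.

If infinitely many nodes are committed, some pattern $\mathbf I$ commits infinitely many of them. Whenever it does so at time $t+1$, Proposition 3.1(b) shows that it occurred at most $BN_t$ times among the first $t$ inputs. Its lower frequency is therefore zero, a contradiction. ■

REMARKS. The theorem applies almost surely to independent sampling from a fixed distribution on the list. The condition $\rho>\alpha/(\alpha+M)$, which guarantees regularity for every list, covers the whole range in which resets are possible (Huang et al., 1995, Corollary 5.2).

The next lemma provides a block of patterns that delivers a new node, with a standard template, in every list presentation.

**LEMMA 4.1.** *Fix $\alpha$, $\beta$, and $0<\rho<1$. There is an integer $\tau$ such that, whenever $M$ is sufficiently large and $M\gamma^R$ is sufficiently small, there are a block of $\tau+R$ patterns and a template $\mathbf W^0$ with the following properties.*

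(*a*) *$|\mathbf W^0|=\rho M+s$ with $0<s\le M\gamma^R$. Also $W^0_i+W^0_{M+i}\le1$ for all $i\le M$, and $W^0_{M+i}>s$ for $2\le i\le M$.*

(*b*) *Suppose that every committed template is obtained from $\mathbf W^0$ by decreasing one or more of the components $M+2,\dots,2M$. Then the whole block is coded by one new node, whose template becomes $\mathbf W^0$.*

*Proof.* Choose $r$ with $c=\gamma^r<\min(\rho,1/2)$. We describe the block together with its effect on a new node. Write $\sigma$ for the common value of $W_i+W_{M+i}$, $i\ge2$. From the end of Part 1 onward, $W_{M+i}=c$ for $i\ge2$.

*Part 1.* Present $\mathbf a=(1,\dots,1)$ a total of $r$ times. The match is $M$, and after the first presentation the score exceeds $\phi_0$. At the end $\sigma=1+c$.

*Part 2.* While $\sigma>3\rho/2$, present $\mathbf a=(1,\mu-c,\dots,\mu-c)$ with $\mu=2\sigma/3\in(\rho,1)$. The match is $1+(M-1)\mu$, the deficit is at most $1+(M-1)\mu/2$, and $\sigma$ is multiplied by $1-\beta/3$. At the end $\rho<\sigma\le3\rho/2$. Let $\tau$ be the number of patterns used so far. Then $W_{M+1}=\gamma^\tau$, and neither $\tau$ nor $\sigma$ depends on $M$.

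*Part 3.* Put $\mu_*=(\rho M-\gamma^\tau)/(M-1)$. For large $M$ we have $\rho<\mu_*<\min(\sigma,(1+\rho)/2)$. Present $\mathbf a=(0,\mu_*-c,\dots,\mu_*-c)$ a total of $R$ times. The match is exactly $\rho M$, and the initial deficit is

$$d_*=1+(M-1)(\sigma-\mu_*)\le1+\rho M/2 .$$

Let $\mathbf W^0$ be the resulting template, so that $s=\gamma^Rd_*$. Its pair sums $W^0_i+W^0_{M+i}$ are $\gamma^R+\gamma^\tau$ for $i=1$ and at most $\mu_*+s$ for $i\ge2$. If $M\gamma^R$ is small enough, then $s<\gamma^\tau\le c$ and (a) holds.

In Parts 2 and 3 we have $m\ge\rho M$ and $d\le1+m/2$, so the score exceeds $1$ for large $M$. It remains to exclude the older nodes. There, the patterns of Parts 1 and 2 have deficit at least $\gamma^\tau>s$, so they fail vigilance. The pattern of Part 3 has match $\rho M$ at $\mathbf W^0$, and this match counts the components $M+2,\dots,2M$ in full. It therefore fails vigilance at the older nodes too. ■

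Now consider nonnegative vectors $\mathbf x,\mathbf v$ of size at most $s$, with coordinates indexed by $2,\dots,M$. A node has *state* $\mathbf v$ if its template is $\mathbf W^0$ with $v_i$ subtracted from component $M+i$. By *pattern* $\mathbf x$ we mean the complement-coded pattern with $I_{M+1}=W^0_{M+1}$ and $I_{M+i}=W^0_{M+i}-x_i$ for $i\ge2$. By Lemma 4.1(a), its first $M$ components are at least those of $\mathbf W^0$. Consequently,

$$m=\rho M+s-|\mathbf x\vee\mathbf v|,\qquad d=|(\mathbf x-\mathbf v)^+|,\qquad \mathbf v^{\rm new}=\mathbf v+\beta(\mathbf x-\mathbf v)^+ . \tag{3}$$

**LEMMA 4.2.** *Let $\rho M>\alpha$ and $C=1+\rho M/\alpha$. Suppose that the committed nodes are a current node with state $\mathbf v$ and one or more old nodes with states $\mathbf v^l$. Put $g=\min_l|\mathbf v^l|-|\mathbf v|$, and let $d$ be the deficit of pattern $\mathbf x$ at the current node.*

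(*a*) *If $g-Cd>s^2/\alpha$, the current node codes $\mathbf x$.*

(*b*) *If $g-Cd<0$ and $\mathbf x\le\mathbf v^l$ for all $l$, an old node codes $\mathbf x$ and no weight changes.*

*Proof.* Let $p\in[\rho M,\rho M+s]$ be the largest size of an old template. The best old score is at most $p/\alpha$, with equality in case (b). Also $p/\alpha>\phi_0$. The current score is $(p+g-d)/(\alpha+d)$, and its difference from $p/\alpha$ has the sign of $g-(1+p/\alpha)d$. Moreover,

$$Cd\le(1+p/\alpha)d\le Cd+s^2/\alpha .$$

This gives the required order of the scores. In case (a), $g>d$, so the current match exceeds $p\ge\rho M$. In case (b), every old node has deficit zero and passes vigilance. ■

**THEOREM 4.2.** *Fix any $\alpha>0$, $0<\beta<1$, and $0<\rho<1$. For every sufficiently large $n$ there is a list of $O(n)$ analog patterns, of dimension $M=O(n)$, such that Fuzzy ART with slow learning commits a new node in each of the first $2^n$ cyclic presentations of the list.*

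*Proof.* The list makes the network count. In each presentation it reads an integer from the size of the previous node, one binary digit at a time, and writes that integer minus one into a new node.

*The constants.* Choose $M=O(n)$ with $M\ge3n+3$ and $C\ge24n/\beta$. Choose $R=O(n)$ with $M\gamma^R<\alpha\beta^3\gamma/(2^{n+4}C^2)$. For large $n$, Lemma 4.1 applies, $s\le1$, and $\rho M>\alpha+1$. Put

$$H=\frac{2s}{C},\qquad \varepsilon=\frac{\beta^3\gamma s}{2^{n+2}C^2},\qquad G=\beta s+2n\gamma H .$$

Then

$$s^2/\alpha<\varepsilon/4,\qquad 3nH\le\beta s/4,\qquad \beta s\le G\le s. \tag{4}$$

For $b=n-1,\dots,0$, define $D_b$ and $\Delta_b=D_b+2^b\varepsilon/\beta$ by

$$C\Delta_b=G-\beta\sum_{l>b}D_l+\left(2^b+\tfrac12\right)\varepsilon . \tag{5}$$

Downward induction gives

$$\beta s/(2C)\le D_b\le\Delta_b\le3H/4. \tag{6}$$

Indeed, if eqn (6) holds for the larger indices, the right side of eqn (5) lies between $\beta s-nH$ and $3s/2$, while $C2^b\varepsilon/\beta\le\beta s/4$. From eqn (6) and the definition of $\varepsilon$,

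$$C2^b\varepsilon/\beta\le\beta D_b,\qquad 2^b\varepsilon/(\beta\gamma)\le\beta D_b . \tag{7}$$

*The list.* Reserve $2n$ *auxiliary* coordinates $e_b,e'_b$, a further $n$ *digit* coordinates $f_b$, and two more coordinates. Unspecified entries below are zero. The list consists of the following, in order.

1. The block of Lemma 4.1.
2. The patterns $\mathbf x_{n-1},\mathbf x'_{n-1},\dots,\mathbf x_0,\mathbf x'_0$. Pattern $\mathbf x_b$ has size $\Delta_b$, of which $2^b\varepsilon/(\beta\gamma)$ lies on $f_b$ and the rest on $e_b$. Pattern $\mathbf x'_b$ has the value $D_b$ on $e'_b$.
3. The patterns $\mathbf q_1,\dots,\mathbf q_K$. Put $h=\beta H/(16n)$, $\lambda_0=0$, and $\lambda_k=\lambda_{k-1}+\beta\min(h,H-\lambda_{k-1})$. Pattern $\mathbf q_k$ has the value $\min(H,\lambda_{k-1}+h)$ on every auxiliary coordinate, and $K$ is the first index with $H-\lambda_K\le\varepsilon/(8n)$.
4. A pattern $\mathbf z$ with the value $H$ on all auxiliary and digit coordinates, and $s-3nH$ on a coordinate of its own.
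5. A pattern $\mathbf y$ with the value $\varepsilon/(4C)$ on a coordinate of its own.

Since $K\le16n/\beta^2+O(\log(nH/\varepsilon))$, the list has length $O(n)$.

*The induction.* We claim that list presentation $j\le2^n$ commits exactly one node and changes no older node. We also claim that it leaves the new node in a state $\mathbf v^j$ such that

- (i) $|\mathbf v^j|$ is within $\varepsilon/4$ of $G+(2^n-j)\varepsilon$;
- (ii) $\mathbf v^j\ge\mathbf x_b,\mathbf x'_b$ for all $b$, and $\mathbf v^j$ is positive on the coordinate of $\mathbf y$.

Assume this for the earlier presentations, and put $Q=2^n-j$. By Lemma 4.1, the opening block produces a current node with state $\mathbf 0$.

*Step 1: after the patterns $\mathbf x_b,\mathbf x'_b$, the digit coordinates sum to $Q\varepsilon/\gamma$.*

Suppose first that $j=1$. The patterns in items 2–4 are all at most $\mathbf z$, and so is the current state while they are presented. Since $|\mathbf z|=s$, each has match at least $\rho M$ and score at least $\rho M/(\alpha+s)>1$. The current node codes them all, and the digit sum is $(2^n-1)\varepsilon/\gamma$.

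Now let $j\ge2$. The smallest old state has size $G+(Q+1)\varepsilon+\theta$, where $|\theta|\le\varepsilon/4$. We show that the current node codes exactly one of $\mathbf x_b,\mathbf x'_b$, and that it codes $\mathbf x_b$ precisely when binary digit $b$ of $Q$ is $1$.

Assume this for the higher digits, and let $\nu=Q\bmod2^{b+1}$. When $\mathbf x_b$ arrives, its deficit is $\Delta_b$, and the current state has size $\beta\sum_{l>b}D_l+(Q-\nu)\varepsilon$. By eqn (5),

$$E:=g-C\Delta_b=\left(\nu-2^b+\tfrac12\right)\varepsilon+\theta .$$

We apply Lemma 4.2, using eqn (4) and (ii).

*Case 1: $\nu<2^b$.* Then $E<0$, so $\mathbf x_b$ changes nothing. For $\mathbf x'_b$,

$$g-Cd=E+C2^b\varepsilon/\beta\ge\varepsilon/4 .$$

Hence the current node codes $\mathbf x'_b$, and the size of its state grows by $\beta D_b$.

*Case 2: $\nu\ge2^b$.* Then $E\ge\varepsilon/4$. The current node codes $\mathbf x_b$, and the size of its state grows by $\beta D_b+2^b\varepsilon$. For $\mathbf x'_b$, eqn (7) gives

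$$g-Cd=(E-2^b\varepsilon)+(C2^b\varepsilon/\beta-\beta D_b)<0 .$$

Hence $\mathbf x'_b$ changes nothing.

Coding $\mathbf x_b$ adds $2^b\varepsilon/\gamma$ to coordinate $f_b$, which completes Step 1.

*Step 2: the patterns $\mathbf q_k$ bring all auxiliary coordinates close to $H$.*

Inductively, these coordinates lie in $[\lambda_{k-1},H]$ when $\mathbf q_k$ arrives. Thus $Cd\le2nhC=\beta s/4$. For $j\ge2$ we have $g\ge G-3nH\ge3\beta s/4$, so the current node codes $\mathbf q_k$. For $j=1$ this was shown above. By monotonicity of the update, the coordinates then lie in $[\lambda_k,H]$. After $\mathbf q_K$,

$$|\mathbf v|=2nH+Q\varepsilon/\gamma-\theta',\qquad 0\le\theta'\le\varepsilon/4 .$$

*Step 3: the current node codes $\mathbf z$ and $\mathbf y$.*

By (ii), $|\mathbf z\vee\mathbf v^l|>s$ at every old node, so $\mathbf z$ fails vigilance there. At the current node it has match $\rho M$ and score above $1$. The state therefore becomes $\gamma\mathbf v+\beta\mathbf z$, of size $G+Q\varepsilon-\gamma\theta'$.

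For $j\ge2$, pattern $\mathbf y$ has $g\ge3\varepsilon/4$ and $Cd=\varepsilon/4$, so the current node codes it. For $j=1$ the same conclusion follows from $|\mathbf y\vee\mathbf v|\le3n\gamma H+\beta s+\varepsilon\le s$. Coding $\mathbf y$ adds $\beta\varepsilon/(4C)$ to the size of the state, which proves (i).

Finally, the auxiliary coordinates are now at least $H-\varepsilon/(8n)\ge3H/4$, and the digit coordinates are at least $\beta H$. Equations (6) and (7) give (ii). ■

REMARKS. (1) Counting constructions are a familiar source of exponential lower bounds; see Vattani (2011) for the number of iterations of $k$-means. Step 1 uses the successive approximation method of analog-to-digital conversion. (2) Proposition 4.2 of Huang et al. (1995) exhibits a committed node that no pattern accesses. Here all but $O(n)$ of the $2^n$ nodes go unused in any later list presentation.

## 5. NUMBER OF NODES: ARBITRARY PRESENTATIONS

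In this section the patterns are binary and may be presented in any infinite sequence. There are only $2^M$ such patterns. Theorem 5.1 gives a condition under which they commit finitely many nodes. Lemma 5.1 and Theorem 5.2 show that no weaker condition on $\alpha$, $\beta$, and $\rho$ suffices.

Coding a binary pattern multiplies $W_i$ by $\gamma$ if $I_i=0$, and leaves it unchanged otherwise. Hence all weights are powers of $\gamma$, and a node that has coded $t$ inputs satisfies

$$W_iW_{M+i}=\gamma^t,\qquad 1\le i\le M. \tag{8}$$

**THEOREM 5.1.** *In a Fuzzy ART architecture with slow learning, if $(1-\beta)\alpha(1-\rho)\le\rho$, then every sequence of binary patterns commits finitely many nodes.*

*Proof.* (By contradiction) The hypothesis implies $\rho>0$. Suppose that infinitely many nodes are committed, and let $\mathbf L^j$ be the limit of the template of node $j$. Pass to a subsequence of the nodes along which each component of $\mathbf L^j$ is either a positive constant or tends to zero. Then $\mathbf L^j\to\mathbf L$ for some $\mathbf L$, and $\mathbf L^j\ge\mathbf L$. Let $Z=\{i:L_i=0\}$.

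Choose a power $\eta<1$ of $\gamma$ below every positive component of $\mathbf L$. Take it so small that every binary pattern $\mathbf I$, with $m=m(\mathbf I,\mathbf L)$ and $d=d(\mathbf I,\mathbf L)$, satisfies

$$m<\rho M\ \Longrightarrow\ m+M\eta<\rho M, \tag{9}$$

$$m>0\text{ and }d>0\ \Longrightarrow\ \frac{m+M\eta}{\alpha+d/\gamma}<\frac m{\alpha+d}. \tag{10}$$

After discarding finitely many nodes, we have $L^j_i<\eta$ for all $i\in Z$.

For each remaining node, consider the last update that changes a component whose value is at least $\eta$. It exists because the first update is of this kind and there are only finitely many such updates. Immediately after it, the components outside $Z$ equal those of $\mathbf L$, and the components in $Z$ are at most $\gamma\eta$.

Pass to a further subsequence on which these updates are made by the same pattern $\mathbf I$, and the templates just before them converge to some $\mathbf W^*$. Let $m=m(\mathbf I,\mathbf L)$ and $d=d(\mathbf I,\mathbf L)$. Let $k$ be the number of $i\in Z$ with $I_i=1$. Then

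$$k\le M-m,\qquad \rho M\le m(\mathbf I,\mathbf W^*)\le m+k\gamma\eta,\qquad d(\mathbf I,\mathbf W^*)\ge d/\gamma . \tag{11}$$

Moreover, $W^*_i\ge\eta$ for some $i$ with $I_i=0$.

By eqns (9) and (11), $m\ge\rho M$. Hence any fixed node $j$ of the subsequence passes vigilance for $\mathbf I$ at all times. The selected updates occur at times tending to infinity, and each goes to a node whose score is at least that of node $j$. Therefore $\phi(\mathbf I,\mathbf W^*)\ge\phi(\mathbf I,\mathbf L^j)$. Letting $j\to\infty$ gives

$$\phi(\mathbf I,\mathbf W^*)\ge m/(\alpha+d). \tag{12}$$

*Case 1: $d>0$.* Equations (10) and (11) contradict eqn (12).

*Case 2: $d=0$.* Equations (11) and (12) give

$$m\eta\le m\,d(\mathbf I,\mathbf W^*)\le\alpha\,[m(\mathbf I,\mathbf W^*)-m]\le\alpha\gamma k\eta\le\alpha\gamma(1-\rho)M\eta\le m\eta .$$

Equality must hold throughout. Thus $d(\mathbf I,\mathbf W^*)=\eta$ and $k\ge1$, and all components of $\mathbf W^*$ with $I_i=1$ are positive. Since $m>0$, we also have $M\ge2$.

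One component with $I_i=0$ is positive as well, so one of the products $W^*_iW^*_{M+i}$ is positive. By eqn (8) these products are all equal, so every component of $\mathbf W^*$ is positive. But then $d(\mathbf I,\mathbf W^*)$ is a sum of $M\ge2$ positive terms, one of which is at least $\eta$. This contradicts $d(\mathbf I,\mathbf W^*)=\eta$. ■

For the converse, identify a binary pattern with the set $S=\{i:a_i=1\}$. Call $W_i$ the *on weight* and $W_{M+i}$ the *off weight* of feature $i$. Coding $S$ multiplies by $\gamma$ the off weights in $S$ and the on weights outside $S$. The sum of these weights is the deficit, and the sum of the remaining weights is the match.

Partition the features into sets $X$ and $Y$, where $X$ has $k\ge2$ elements. An *opening* is a sequence $U_1,\dots,U_r$ of subsets of $Y$. Let $\mathbf V^l$ be the template obtained from $\mathbf V^0=\mathbf 1$ by coding $U_1,\dots,U_l$. Let $A$ be the sum of the on weights of $\mathbf V^r$. Let $\mathbf L$ agree with $\mathbf V^r$ on the off weights of $Y$ and be zero elsewhere, and put $w=|\mathbf L|$.

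**LEMMA 5.1.** *Suppose that an opening satisfies the following conditions.*

(*a*) *$w>\alpha$, $w\ge\rho M$, and $\gamma\alpha(k-1)>w(1+A)$.*

(*b*) *For $l\ge2$, $m(U_l,\mathbf V^{l-1})\ge\rho M$ and $\phi(U_l,\mathbf V^{l-1})>\phi_0$.*

(*c*) *For every $l$, either $m(U_l,\mathbf L)<\rho M$ or $\phi(U_l,\mathbf L)<\phi(U_l,\mathbf V^{l-1})$.*

*Then some sequence made from the patterns $U_l$, the singletons of $X$, and $X$ itself commits infinitely many nodes.*

*Proof.* The sequence consists of stages. A stage with parameter $n$ presents:

1. the opening;
2. $n$ rounds, each containing every singleton of $X$ once;
3. the pattern $X$, repeated $r+(k-2)n$ times.

Suppose that one new node codes an entire stage. At the end, all $2k$ weights belonging to $X$ equal $\delta=\gamma^{r+(k-1)n}$. The on weights of $Y$ are at most $\gamma^{kn}$, and the off weights of $Y$ are those of $\mathbf L$. This final template tends to $\mathbf L$ as $n\to\infty$. We use only values of $n$ so large that (c) remains true with the final template in place of $\mathbf L$. Because $w>\alpha$, the score of any subset of $X$ at the final template is at most

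$$\frac{w+k\delta}{\alpha+k\delta}<\frac w\alpha . \tag{13}$$

Assume that each earlier stage was coded entirely by its own node. We show that the next stage is coded in the same way if its parameter $n$ is large enough.

By (b) and (c), the opening commits a new node and is coded by it.

Consider a singleton presented after $\ell\ge0$ complete rounds. Its own off weight is $\gamma^\ell$, and the other off weights of $X$ are at least $\gamma^{\ell+1}$. The on weights sum to at most $A\gamma^\ell$. The singleton therefore passes vigilance at the new node, and by (a) its score is at least

$$\frac{w+(k-1)\gamma^{\ell+1}}{\alpha+(1+A)\gamma^\ell}>\frac w\alpha>\phi_0 .$$

By eqn (13), the new node codes it.

Each presentation of $X$ then has match at least $w$ and score at least $w/[\alpha+(k+A)\gamma^n]$ at the new node. There are finitely many earlier nodes, each satisfying eqn (13). For large $n$, this score exceeds all of theirs and also exceeds $\phi_0$. The induction is complete. ■

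**THEOREM 5.2.** *In a Fuzzy ART architecture with slow learning, if $(1-\beta)\alpha(1-\rho)>\rho$, then for every sufficiently large $M$ some sequence of binary patterns commits infinitely many nodes.*

*Proof.* The hypothesis implies $\rho<1$. We construct an opening that satisfies Lemma 5.1.

*Case 1: $\rho>0$.* Let $b=\lceil1/\gamma\rceil$, and let $r=O(\log M)$ be the least integer with $\gamma^{r-1}\le M^{-2}$. Take disjoint sets $U_1,\dots,U_r$ of $b$ features each. Let $Y$ consist of these sets and $\lceil\rho M-rb\gamma\rceil$ further features. Then

$$\rho M\le w<\rho M+1,\qquad k=(1-\rho)M-O(\log M),\qquad A\le M\gamma^{r-1}\le1/M .$$

Since $\gamma\alpha(1-\rho)>\rho$, condition (a) holds for large $M$.

For $l\ge2$, pattern $U_l$ has match at least $M-rb$ and deficit at most $\gamma M+rb$ at $\mathbf V^{l-1}$. For large $M$ the match exceeds $\rho M$ and the score exceeds $1$, which gives (b). Finally, $m(U_l,\mathbf L)=w-b\gamma<\rho M$, which gives (c).

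*Case 2: $\rho=0$.* Choose $r_0$ with $\gamma^{-r_0}>(\alpha+1)/\alpha$, and let $Y$ have $b=\lfloor\alpha\gamma^{-r_0}\rfloor+1$ features. The opening consists of $r_0$ copies of $Y$, followed by enough copies of $\emptyset$ to make $A\le1$. Then $\alpha<w=b\gamma^{r_0}\le\alpha+1$ and $k=M-b$, so (a) holds for large $M$.

Each copy of $Y$ after the first has score above $\phi_0$, whereas $\phi(Y,\mathbf L)=0$. Each copy of $\emptyset$ has score at least

$$\frac{M-b}{\alpha+\gamma^{r_0}M+b}.$$

For large $M$ this exceeds $(\alpha+1)/\alpha\ge w/\alpha=\phi(\emptyset,\mathbf L)$. Hence (b) and (c) hold. ■

REMARKS. (1) The phenomenon already occurs with five features. Take $M=5$, $\alpha=0.4$, $\beta=0.5$, and $\rho=0.1$. Let $Y=\{5\}$, and use the opening $\{5\},\emptyset,\emptyset,\emptyset,\emptyset$. Then $k=4$, $w=1/2$, and $A=3/16$. Condition (a) holds because $0.6>19/32$. Pattern $\{5\}$ has match zero at $\mathbf L$. Each copy of $\emptyset$ has match $4.5$ and score at least $4.5/3.4>1.25=w/\alpha$. Consequently the seven patterns

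$$00001,\quad 00000,\quad 10000,\quad 01000,\quad 00100,\quad 00010,\quad 11110$$

can commit infinitely many nodes. By Theorem 4.1, the same patterns commit only finitely many when they are presented repeatedly as a list.

(2) For $0<\rho<1$, the critical choice parameter is $\rho/[(1-\beta)(1-\rho)]$. It tends to infinity as $\beta\to1$ and decreases to $\rho/(1-\rho)$ as $\beta\to0$. Thus the condition $\alpha\le\rho/(1-\rho)$ of Huang et al. (1995, Theorem 6.1) is necessary and sufficient for binary sequences to commit finitely many nodes at every learning rate and in every dimension.

## 6. SUMMARY

We have studied how many nodes finitely many patterns can commit in Fuzzy ART when commitment is slow. Table 1 collects the results.

**TABLE 1**
**Number of Committed Nodes**

| Commitment | Input | Parameters | Nodes |
|---|---|---|---|
| Fast | $P$ patterns, any sequence | Any | At most $P$ |
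| Slow | Any finite list, repeated | Regular, e.g., $\rho>\alpha/(\alpha+M)$ | Finite |
| Slow | A list of $O(n)$ analog patterns, cyclic, $M=O(n)$ | Fixed, with $0<\rho<1$ | At least $2^n$ |
| Slow | Any binary sequence | $(1-\beta)\alpha(1-\rho)\le\rho$ | Finite |
| Slow | Some binary sequence, $M$ large | $(1-\beta)\alpha(1-\rho)>\rho$ | Infinite |

Two cases are not settled here. The first is that of repeated presentations at the countably many exceptional values of $\alpha$, all of which satisfy $\rho\le\alpha/(\alpha+M)$. The second is the exact threshold for arbitrary sequences drawn from a finite set of analog patterns.
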